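# On the Limits of Estimating a Large Number of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for spectral estimators of the number of communities $K$, including those based on the Bethe Hessian, require every community to be visible in the spectrum. We determine how well $K$ can be estimated when this fails. We consider degree-corrected block models on $N$ nodes with i.i.d. labels and degree parameters, at most $M$ communities, edge probabilities at most $b$, and population eigenvalues in $[\mu,d]$. These bounds are known, $M$ is large, $d\ge1$ and $Md\le Nb$. For $\mu\le\sqrt d/4$ we find the minimax error up to constants in the exponent. This yields a necessary and sufficient condition, with three regimes, for estimating $K$ to within $o(M)$. When $b\to0$, $b\log M=o(\sqrt d)$ and $\theta=\mu/\sqrt d$ is fixed, the minimax error tends to zero for $\theta>1$ and equals $M^{1-(2/\pi)\arctan\sqrt\theta+o(1)}$ for $\theta<1$. It therefore jumps from zero to more than $\sqrt M$ at the Kesten–Stigum threshold. The lower bounds hold for all estimators. The upper bounds are attained by weighted cycle counts, in expected polynomial time when $d$ is bounded.

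**Keywords:** Community number estimation; Cycle counts; Degree-corrected block model; Kesten–Stigum threshold; Minimax lower bound

## 1. Introduction

Most community detection methods take the number of communities $K$ as an input, so $K$ must first be estimated from the network. For sparse networks, a popular estimator counts the negative eigenvalues of the Bethe Hessian $(\zeta^2-1)\mathbf I+\mathbf D-\zeta\mathbf A$, where $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices (Saade, Krzakala, and Zdeborová 2014; Le and Levina 2022).

Hwang, Xu, Chatterjee, and Bhattacharyya (2023) studied this estimator for diverging, sub-logarithmic degrees and growing $K$. Their sufficient condition requires $\lambda\sqrt{Nb_{\max}}/K\to\infty$, where $b_{\max}$ is the largest entry of the connectivity matrix $\mathbf B$ and $\lambda$ is the smallest eigenvalue of $\mathbf B/b_{\max}$. This forces $K=o(\sqrt{\log N})$. They ask for a necessary condition, and their data show why large $K$ matters. For the Enron network, with average degree 10, they obtain 68 communities against a reported 267.

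Let $\mu_1\ge\dots\ge\mu_K>0$ be the population eigenvalues. For a block model with equal proportions, the condition above implies $\mu_K/\sqrt{\mu_1}\to\infty$. Later work on models with fixed $K$ and equal expected degrees needs only $\mu_K/\sqrt{\mu_1}>1$, the Kesten–Stigum (KS) threshold (Stephan and Zhu 2025; Dong and McKenzie 2026). Below that threshold, one community cannot be reliably distinguished from two (Mossel, Neeman, and Sly 2015). *When there are many communities, this does not say whether the unavoidable error is one community or most of them.* That is the question we answer.

Our contributions are as follows. They concern the class of models defined in Section 2.2.

- We find the minimax error for signals at most a quarter of the KS threshold, up to constants in the exponent (Theorem 3.3). The result covers bounded and growing degrees, and allows $K$ to be proportional to $N$. *It gives a necessary and sufficient condition for approximate counting* (Corollary 3.4). Two different obstructions appear, one from the randomness of the edges and one from the randomness of the labels.
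- When edge probabilities vanish and communities are guaranteed to be more than logarithmically large, we find the exact exponent of the error and show that it is discontinuous at the KS threshold. When much smaller communities are allowed, the threshold no longer affects the exponent (Theorem 3.5).
- We give estimators that attain these bounds. The main tool is a variance bound for combinations of long cycle counts that keeps the cancellation between different lengths (Lemma 4.1).

Section 2 describes the model and earlier work. Section 3 gives the lower bounds and the main theorems, and Section 4 gives the estimators. Section 5 discusses limitations. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $[N]=\{1,\dots,N\}$ and $(N)_\ell=N(N-1)\cdots(N-\ell+1)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $x\asymp y$ if $cx\le y\le Cx$. For $0<\theta<1$, put
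$$\gamma(\theta)=\tfrac4\pi\arctan\sqrt\theta\in(0,1).$$

### 2.2. Network Generative Model

In the degree-corrected block model (DCBM), node $i$ has a label $z_i\in[K]$ and a degree parameter $\psi_i\in(0,1]$. We take the pairs $u_i=(z_i,\psi_i)$ to be i.i.d. with an unknown law. Given these pairs, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\psi_i\psi_jB_{z_iz_j}$. The stochastic block model (SBM) has $\psi_i\equiv1$.

The *population eigenvalues* $\mu_1\ge\dots\ge\mu_K$ are the eigenvalues of
$$Q_{kl}=N\sqrt{s_ks_l}\,B_{kl},\qquad s_k=\mathbb E\big[\psi_1^2\mathbf 1\{z_1=k\}\big].$$
For an SBM with equal proportions, $\mu_K=\lambda Nb_{\max}/K$ and $\mu_1\le Nb_{\max}$.

Let $\mathcal M$ be the class of DCBMs with
$$K\le M,\qquad \mu\le\mu_K\le\mu_1\le d,\qquad \max_{k,l}B_{kl}\le b.$$
Throughout, we assume
$$M\ge2,\qquad d\ge1,\qquad0<\mu\le d,\qquad Md/N\le b\le1.\tag{1}$$
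The last condition leaves room for $M$ separate communities of average degree $d$. The normalized minimax error is
$$\mathcal R=\frac1M\inf_{\hat K}\sup_{\mathcal M}\big\{\mathbb E(\hat K-K)^2\big\}^{1/2},$$
where $\hat K$ may depend on $\mathbf A$ and on $M,\mu,d,b$. We abbreviate
$$\theta=\mu/\sqrt d,\qquad\beta=b/\sqrt d,\qquad a=d^{1/4}.$$
The KS threshold is $\theta=1$. Since $\mu\le Q_{kk}$, every community has expected size at least $\mu/b=\theta/\beta$.

### 2.3. Cycle Statistics

Let $\mathrm{Cyc}_\ell$ be the number of cycles of length $\ell\ge3$ in the network, and put
$$U_\ell=\frac{2\ell N^\ell}{(N)_\ell\,d^{\ell/2}}\,\mathrm{Cyc}_\ell .$$
Then $\mathbb EU_\ell=\sum_k(\mu_k/\sqrt d)^\ell$. A *filter* is a real polynomial $f(z)=\sum_{\ell=3}^Lc_\ell z^\ell$. It defines a statistic
$$\hat K_f=\sum_{\ell=3}^Lc_\ell U_\ell,\qquad \mathbb E\hat K_f=\sum_{k=1}^Kf(\mu_k/\sqrt d).\tag{2}$$
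This is nearly unbiased for $K$ if $f$ is close to 1 on $[\theta,\sqrt d]$.

### 2.4. Review of Related Work

Jin et al. (2023) showed that exact estimation of $K$ is impossible when $\mu_K/\sqrt{\mu_1}\to0$. Banks et al. (2016) bounded the threshold for distinguishing a block model from an Erdős–Rényi graph. Chin et al. (2025) observed that triangles accomplish this at any fixed signal strength in the symmetric model with $K\to\infty$. Rush et al. (2022) and Skeja et al. (2026) proved low-degree lower bounds for testing between two given numbers of planted communities. Jung, Chung, and Lee (2020) estimated the number of subcritical spikes of a known common strength in a Wigner matrix. These results do not give the minimax size of the error for an unknown connectivity matrix.

Several of our tools have precedents. Bickel, Chen, and Levina (2011) used subgraph counts to estimate network parameters, and Kong and Valiant (2017) used cycles to estimate the spectral moments of a covariance matrix. The pairing of polynomial approximation with moment matching goes back to Lepski, Nemirovski, and Spokoiny (1999). The closest model for our argument is the estimation of the support size of a distribution (Valiant and Valiant 2011; Wu and Yang 2019), which corresponds to a network of disjoint cliques. Polyanskiy and Wu (2019) combine duality with complex analysis for related problems. The second moment calculation for a single two-way split is that of Mossel, Neeman, and Sly (2015).

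## 3. Theoretical Results on the Minimax Error

Let $m=\lfloor M/2\rfloor$. The first obstruction uses $m$ groups of nodes, each of which is either one community or a weakly separated pair. Pooling the groups reveals some moments of the strengths of the splits, but not enough to count the splits.

**Lemma 3.1 (Edge noise).** Let $\theta<r<1$ and $0<\eta\le1$. Suppose that $\eta^2N/m\ge3\log M$ and that $\kappa:=r^2(1+\eta)/(1-md/N)<1$. Then
$$9M\mathcal R\ge m\left(\frac{\sqrt{1-\kappa}}{4m}\right)^{\gamma(\theta/r)/2}-\sqrt m .$$

The models used here are SBMs with equal expected degrees, and their community proportions differ by a factor of at most two. When $d\to\infty$ and $Md=o(\log N)$, they lie in the balanced, sparse regime of Hwang et al. (2023).

The second obstruction remains even if the labels are revealed.

**Lemma 3.2 (Label noise).** Suppose $\mu\le d/4$. For every integer $L\ge1$, with $\sigma=\log(1+bL/d)$,
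$$2\mathcal R\ge\frac16e^{-3L\sqrt{\mu/d}}-\frac M\sigma e^{-L\sigma/2}.$$

Together, these two obstructions determine the error. Define
$$\Phi(\tau)=\tau\{1+a\log(1+\beta\tau/a)\},$$
let $\tau_*>0$ solve $\Phi(\tau_*)=\log M$, and put $\mathcal I=\tau_*\sqrt\theta$.

**Theorem 3.3.** There are absolute constants $c,C,M_0$ such that, under (1), if $M\ge M_0$ and $\mu\le\sqrt d/4$, then
$$c\,e^{-C\mathcal I}\le\mathcal R\le C\,e^{-c\mathcal I}.$$

**Corollary 3.4.** Along any sequence of parameters satisfying the assumptions of Theorem 3.3, $\mathcal R\to0$ if and only if $\mu/\mu_c\to\infty$, with $\mu_c$ as in Table 1.

*Table 1. The three regimes. In each, $\mathcal I\asymp\sqrt{\mu/\mu_c}$.*

| Regime | Critical eigenvalue $\mu_c$ | Obstruction |
|---|---|---|
| $b\log M\le\sqrt d$ | $\sqrt d/\log^2M$ | Edge noise |
| $\sqrt d<b\log M\le d$ | $b/\log M$ | Label noise |
| $d<b\log M$ | $d\log^2\{1+(b\log M)/d\}/\log^2M$ | Label noise |

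**Remark 1.** In the first regime, approximate counting remains possible until the signal is of order $\log^2M$ times smaller than the KS threshold, and no further. In the second, $\mathcal I\asymp\sqrt{(\mu/b)\log M}$ has the form found by Wu and Yang (2019) for support size. Here it is attained although the labels are hidden and the communities may be connected to each other.

**Remark 2.** Fix $\mu$ and $d$, and let $K\asymp M\to\infty$ with $Md\le N$. Taking $b=1$, and decreasing $\mu$ if needed, Theorem 3.3 gives $\hat K/K\to1$ in probability. This includes symmetric SBMs with $\mu_K<1$ and $K=o(N)$, for which no procedure recovers a positive fraction of the labels (Chin et al. 2025, Theorem 1.7). Such communities can be counted approximately although they cannot be found.

At fixed signal strength we can be more precise.

**Theorem 3.5.** Fix $\theta>0$. Let $M\to\infty$, with $N,d,b$ and $\mu=\theta\sqrt d$ varying subject to (1).

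(a) If $\theta<1$, $b\to0$ and $b\log M=o(\sqrt d)$, then
$$M\mathcal R=M^{\,1-\frac2\pi\arctan\sqrt\theta+o(1)}.$$

(b) If $\theta>1$ and $b\log M=o(\sqrt d)$, then $M\mathcal R\to0$. In particular, $K$ can be found exactly with probability tending to one.

(c) If $(b\log M)/\sqrt d\to\infty$ and $\mu\le d/4$, then $M\mathcal R=M^{1-o(1)}$, whatever the value of $\theta$.

**Remark 3.** The exponent in (a) is $2/3$ at $\theta=1/3$ and tends to $1/2$ as $\theta\uparrow1$. For fixed $d$ and $b=Md/N$, parts (a) and (b) cover $M=o(N/\log N)$, and part (c) covers $M\log N/N\to\infty$. Part (b) extends the known achievability of the KS threshold to this class, and is included to locate the jump.

## 4. A Method for Estimating K

**Algorithm 4.1**

*Input:* the adjacency matrix $\mathbf A$, the bound $d$, and a filter $f$ of degree $L$.

1. List all paths with at most $L$ edges, and count the cycles of lengths $3,\dots,L$.
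2. Compute $U_3,\dots,U_L$.
3. Return $\hat K_f$ from (2).

Our filters have coefficients of both signs, and the terms of (2) can be far larger than their sum. The cycles are also long enough to overlap heavily. Bounding the variance one length at a time is therefore not enough. The next lemma uses only the values of $f'$ near the possible eigenvalues and near the unit disc.

For $h\ge0$, let $\Omega_h$ be the set of complex numbers within distance $h$ of
$$\Omega_0=\{w\in\mathbb C:|w|\le1\}\cup\{w\in\mathbb R:\sqrt\theta\le|w|\le a\},$$
and put $\|f\|_h=\max_{w\in\Omega_h}|w^2f'(w^2)|$.

**Lemma 4.1.** For every model in $\mathcal M$ and every filter of degree $L\le\sqrt N$,
$$\operatorname{Var}\hat K_f\le CK\sum_{j=0}^L\ \inf_{h>0}\left\{\frac{2j\beta(1+h)}{h^3}\right\}^j\|f\|_h^2,$$
with the convention $0^0=1$.

For $T>0$, let $n$ be the least odd integer with $nT\ge2a$, and define
$$S_T(w)=\frac Tw\sin\Big(n\arcsin\frac w{nT}\Big).$$
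This is an even polynomial of degree $n-1\le4a/T$. It satisfies
$$S_T(0)=1,\qquad|S_T(w)|\le\min\{1,T/|w|\}\quad\text{for real }|w|\le nT.\tag{3}$$

**Theorem 4.2.** Assume (1). The root mean squared error of Algorithm 4.1 has the following bounds, uniformly over $\mathcal M$.

(a) If $\theta\le1/4$ and $M\ge M_0$, it is at most $CMe^{-c\mathcal I}$ for the filter
$$f(w^2)=\{1-S_{\sqrt\theta/2}(w)^J\}^3,\qquad J=\lfloor c_0\mathcal I\rfloor,$$
where $c_0$ is an absolute constant.

(b) Fix $\theta<1$ and $\varepsilon>0$. If $M\to\infty$ and $\beta\log M\to0$, it is $O(M^{1-\gamma(\theta)/2+\varepsilon})$ for a suitable filter.

(c) Fix $\theta>1$. If $M\to\infty$ and $\beta\log M\to0$, it is $o(1)$ for a suitable filter.

In each case $L=O(d^{1/4}\log M)$.

**Remark 4.** The expected number of paths with $\ell$ edges is at most $Nd^\ell$. So the algorithm runs in expected polynomial time when $d^{1/4}\log M\log d=O(\log N)$. This holds for bounded $d$ and all $M$, and also when $d$ and $M$ are both $O(\log N)$. In (b) and (c), the exponent of the running time depends on the fixed constants.

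## 5. Discussion

Hwang et al. (2023) asked what is necessary for estimating $K$. Over the class $\mathcal M$, with small edge probabilities and communities of more than logarithmic size, exact estimation stops at the KS threshold. Below it, every estimator has worst-case error larger than $\sqrt M$. This includes the Bethe Hessian with any data-driven $\zeta$. Approximate estimation continues down to the boundary in Table 1.

The results have limitations. The estimators use the bounds $M,\mu,d,b$, and their analysis assumes i.i.d. rather than fixed degree parameters. The models in Lemma 3.2 are not balanced. The lower bounds need $b\ge Md/N$, so smaller errors may be possible in classes where all entries of $\mathbf B$ are comparable. Finally, the constants are not optimized, and we make no claim about performance on networks of moderate size.

## Appendix A. Classical Results

**Theorem A.1 (Bernstein; see Trefethen 2013 and Ransford 1995).** Let $I=[x,y]$, $\sigma>0$ and $\mathcal E_\sigma=\{z:|z-x|+|z-y|\le(y-x)\cosh\sigma\}$.

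(i) A polynomial of degree at most $n$ that is bounded by $G$ on $I$ is bounded by $Ge^{n\sigma}$ on $\mathcal E_\sigma$.

(ii) A function that is analytic and bounded by $G$ on $\mathcal E_\sigma$ is within $2Ge^{-n\sigma}/(e^\sigma-1)$, uniformly on $I$, of a polynomial of degree at most $n$.

In particular, if $\deg g\le n$ and $|g|\le G$ on $[-2a,2a]$, then
$$|g(w)|\le G(1+3t/a)^n\quad\text{whenever }\operatorname{dist}(w,[-a,a])\le t.\tag{4}$$
To see this, write $w/(2a)=\cos(\vartheta+i\sigma)$ with $\sigma\ge0$, and let $\delta=t/(2a)$. If $\delta\le1/4$, then $|\cos\vartheta|\le3/4$ and $|\sin\vartheta|\sinh\sigma\le\delta$. Otherwise, $\sinh\sigma\le|w|/(2a)\le\frac12+\delta$. In both cases $\sinh\sigma\le3\delta$, so $e^\sigma\le1+6\delta$.

**Theorem A.2 (Mergelyan; Rudin 1987, Chapter 20).** Let $X\subset\mathbb C$ be compact with connected complement. A function that is continuous on $X$ and analytic in its interior is a uniform limit of polynomials on $X$.

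For $0<\theta<1$, define on the unit disc slit along $[\theta,1)$
$$\alpha_\theta(z)=\arccos\left(\frac{1-\theta}{1+\theta}\cdot\frac{1+z}{1-z}\right).$$
The argument ranges over the right half-plane slit along $[1,\infty)$. Hence $\operatorname{Re}\alpha_\theta$ lies in $(0,\pi/2)$, tends to $\pi/2$ on the unit circle away from 1, and tends to 0 on the slit. Also, $\alpha_\theta(0)=\frac\pi2\gamma(\theta)$.

**Lemma A.3.** (i) If a polynomial $g$ is bounded by $G_1$ on $[\theta,1]$ and by $G_2$ on the unit disc, then $|g(0)|\le G_1^{1-\gamma(\theta)}G_2^{\gamma(\theta)}$.

(ii) For $G>1$, the function $\cosh\{\frac2\pi(\log G)\alpha_\theta\}$ extends analytically to the open unit disc. It is bounded by $G$ there and by 1 on $[\theta,1)$, and its value at 0 is at least $G^{\gamma(\theta)}/2$.

*Proof.* Part (i) is the two-constants theorem (Ransford 1995, Section 4.3), since $\frac2\pi\operatorname{Re}\alpha_\theta$ is the harmonic measure of the circle. For (ii), the boundary values of $\alpha_\theta$ on the two sides of the slit are imaginary and opposite. As $\cosh$ is even, the function is continuous across the slit, and so analytic by Morera's theorem. The bounds follow from the stated properties of $\alpha_\theta$. ∎

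## Appendix B. Proofs for Section 3

### B.1. Two Pairs of Priors

**Lemma B.1.** In each case below there are probability measures $\nu_0,\nu_1$ on $\{0\}\cup I$ with the stated properties. Each has mass at least $1/2$ at 0, and $\nu_1-\nu_0$ has total variation norm at most 1. Write $\Delta=\nu_1(I)-\nu_0(I)$.

(a) For $I=[\theta,r]$ and $0<\delta\le1/2$: $|\int t^\ell\,d(\nu_1-\nu_0)|\le\delta r^\ell$ for all $\ell$, and $\Delta\ge\frac12\delta^{\gamma(\theta/r)}$.

(b) For $I=[\mu,d]$ with $\mu\le d/4$, and $L\ge1$: the first $L$ moments agree, and $\Delta\ge\frac12e^{-3L\sqrt{\mu/d}}$.

*Proof.* Let $\mathcal F$ be a linear space of real polynomials that vanish at 0, with a seminorm $|\cdot|_*$. Then
$$\mathcal N(v)=\inf_{f\in\mathcal F}\Big\{\tfrac12\max_I|v-f|+|f|_*\Big\}$$
is a seminorm on $C(I)$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $I$ with $\nu(I)=\mathcal N(1)$ and $|\int v\,d\nu|\le\mathcal N(v)$ for all $v$. Thus $\|\nu\|\le1/2$, and $|\int f\,d\nu|\le|f|_*$ on $\mathcal F$. Let $\nu_1$ and $\nu_0$ be the positive and negative parts of $\nu$, completed by atoms at 0. It remains to bound $\Delta=\mathcal N(1)$.

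For (a), take all polynomials that vanish at 0, with $|\sum c_\ell z^\ell|_*=\delta\sum|c_\ell|r^\ell$. Fix $f$, and let $y=\frac12\max_I|1-f|+|f|_*$. Then $y\ge\frac12|1-f(r)|+\delta|f(r)|\ge\delta$. So $|1-f|$ is at most $2y$ on $I$, and at most $1+y/\delta\le2y/\delta$ on $|z|\le r$. Lemma A.3(i) gives $1\le2y\,\delta^{-\gamma(\theta/r)}$.

For (b), take the polynomials of degree at most $L$ that vanish at 0, with the zero seminorm. Let $s=\sqrt{\mu/d}\le1/2$. The point 0 lies in $\mathcal E_\sigma$ for $e^\sigma=(1+s)/(1-s)\le e^{3s}$. Theorem A.1(i) gives $\max_I|1-f|\ge e^{-3Ls}$. ∎

### B.2. Proof of Lemma 3.1

Put $p=md/N\le b/2$. Each node joins one of $m$ groups uniformly at random, and there are no edges between groups. Group $k$ has a parameter $t_k\in\{0\}\cup[\theta,r]$.

- If $t_k=0$, the group is one community with edge probability $p$.
- Otherwise, its nodes receive independent uniform signs $\sigma_i$, and $i,j$ are joined with probability $p(1+t_k\sigma_i\sigma_j/\sqrt d)$.

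The group contributes the eigenvalue $d$, and also $t_k\sqrt d$ if $t_k\ne0$. Each such model is in $\mathcal M$ and has $K=m+\#\{k:t_k\ne0\}$.

Let $\mathcal G$ be the event that every group has at most $(1+\eta)N/m$ nodes. By Chernoff's bound, $\mathbb P(\mathcal G^c)\le m/M\le1/2$. Fix an assignment in $\mathcal G$, and consider a group with $n$ nodes and parameter $t$. Its likelihood ratio against the Erdős–Rényi law $G(n,p)$ is
$$\Lambda_t=\mathbb E_\sigma\prod_{i<j}(1+\epsilon t\sigma_i\sigma_j\chi_{ij}),\qquad\chi_{ij}=\frac{A_{ij}-p}{\sqrt{p(1-p)}},\qquad\epsilon^2=\frac p{d(1-p)}.$$
Expanding the product gives $\Lambda_t=\sum_\ell t^\ell Y_\ell$, where the $Y_\ell$ do not depend on $t$ and are orthogonal under $G(n,p)$. Since $n\epsilon^2r^2\le\kappa$,
$$\sum_\ell r^{2\ell}\|Y_\ell\|_2^2=\mathbb E_\sigma\prod_{i<j}(1+\epsilon^2r^2\sigma_i\sigma_j)\le\mathbb E_\sigma e^{\epsilon^2r^2(\sum_i\sigma_i)^2/2}\le(1-\kappa)^{-1/2}.$$
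The last step writes $e^{x^2/2}$ as a Gaussian moment generating function and uses $\cosh x\le e^{x^2/2}$.

Under hypothesis $i\in\{0,1\}$, draw the $t_k$ independently from the prior $\nu_i$ of Lemma B.1(a), with $\delta^2=\sqrt{1-\kappa}/(4m)$. The atom at 0 gives $\int\Lambda_t\,d\nu_0\ge1/2$. So the $\chi^2$ divergence between the hypotheses, for one group, is at most
$$2\Big\|\int\Lambda_t\,d(\nu_1-\nu_0)\Big\|_2^2\le2\delta^2(1-\kappa)^{-1/2}=\frac1{2m}.$$
The groups are independent given the assignment. Hence, given $\mathcal G$, the joint laws of the assignment and the graph have $\chi^2\le e^{1/2}-1<1$.

Let $\hat K$ have worst-case root mean squared error $R$. Condition on $\mathcal G$, which is independent of the $t_k$. Under either hypothesis the error is then at most $\sqrt2R$, and $K$ has standard deviation at most $\sqrt m/2$. By Cauchy–Schwarz,
$$|\mathbb E_1\hat K-\mathbb E_0\hat K|\le\sqrt{\chi^2\operatorname{Var}_0\hat K}\le\sqrt2R+\sqrt m/2.$$
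Therefore $m\Delta=\mathbb E_1K-\mathbb E_0K\le3\sqrt2R+\sqrt m/2$, and Lemma B.1(a) completes the proof. ∎

### B.3. Proof of Lemma 3.2

Put $q=m/(Nb)$, so that $qd\le1/2$. Take $x_1,\dots,x_m\in\{0\}\cup[\mu,d]$. Each node chooses a slot $k\in[m]$ uniformly. It then joins community $k$ with probability $qx_k$, and community 0 otherwise. Communities with $x_k=0$ are omitted.

Let $\mathbf B$ be diagonal, with $B_{kk}=b$ for $k\ge1$ and $B_{00}=d/N$. The population eigenvalues are the nonzero $x_k$ and one number in $[d/2,d]$. So the model is in $\mathcal M$, with $K=1+\#\{k:x_k\ne0\}$.

Draw the $x_k$ independently from one of the priors of Lemma B.1(b). Given the slot sizes $N_k$, the sizes of communities $1,\dots,m$ are independent mixtures of $\mathrm{Bin}(N_k,qx_k)$. Given all these sizes, the law of the graph does not depend on the $x_k$.

For a set $S$ of integers, $x\mapsto\mathbb P\{\mathrm{Bin}(N_k,qx)\in S\}$ is a polynomial. On the ellipse $\mathcal E_\sigma$ of $[0,d]$, its modulus is at most
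$$(|qz|+|1-qz|)^{N_k}\le y^{N_k},\qquad y=1+qd(\cosh\sigma-1).$$
By Theorem A.1(ii) and the matching moments, the two binomial mixtures are within total variation distance $2\sigma^{-1}e^{-L\sigma}y^{N_k}$. Moreover,
$$\mathbb Ey^{N_k}\le\exp\{(d/b)(\cosh\sigma-1)\}\le e^{L\sigma/2},$$
because $\cosh\sigma-1=\frac12(e^\sigma-1)(1-e^{-\sigma})\le bL\sigma/(2d)$.

Summing over the slots, the two laws of the graph are within total variation distance $V=M\sigma^{-1}e^{-L\sigma/2}$. We may restrict estimators to $[0,M]$. An estimator with worst-case error $R$ then satisfies $m\Delta\le2R+MV$. Since $m\ge M/3$, the lemma follows. ∎

### B.4. Proofs of Theorem 3.3, Corollary 3.4 and Theorem 3.5

The upper bounds follow from Theorem 4.2, which is proved in Appendix C, and from $\mathcal R\le1$. For the lower bounds, note that
$$\tau_*\le\log M\le\tau_*(1+\beta\tau_*),\qquad N/m\ge2/\beta.\tag{5}$$

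*Theorem 3.3 when $\beta\log M\le1/6$.* Apply Lemma 3.1 with $r=\eta=1/2$. Its hypotheses hold by (5), with $\kappa\le3/4$. Since $\gamma(2\theta)\le\min\{0.8,2\sqrt\theta\}$, we get $\mathcal R\ge cM^{-\sqrt\theta}$ for $M\ge M_0$. By (5), $\log M\le2\tau_*$, so $\mathcal R\ge ce^{-2\mathcal I}$.

*Theorem 3.3 when $\beta\log M>1/6$.* Here we use only $\mu\le d/4$. By (5), $\beta\tau_*\ge1/7$. Choose $C_1\ge32$ with $\log(1+C_1/7)\ge12\max\{1,\sqrt\theta\}$, and apply Lemma 3.2 with $L=\lceil C_1a\tau_*\rceil$. Since $a\log(1+x/a)\ge\log(1+x)$ for $a\ge1$,
$$a\sigma\ge\max\{12,\ 12\sqrt\theta,\ a\log(1+\beta\tau_*/a)\}.$$
Hence $L\sigma\ge\frac12C_1\Phi(\tau_*)\ge16\log M$, and $3L\sqrt{\mu/d}=3L\sqrt\theta/a\le L\sigma/4$. Also $1/\sigma\le M$, because $a^2=b/\beta\le6\log M$. It follows that
$$2\mathcal R\ge\big(\tfrac16-M^{-2}\big)e^{-3L\sqrt\theta/a}\ge c\,e^{-3C_1\mathcal I}.\tag{6}$$
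For $\theta\le1/4$, the constant $C_1$ is absolute. This proves Theorem 3.3.

*Corollary 3.4.* In the three regimes take, respectively,
$$\tau=\log M,\qquad\tau=\sqrt{(\log M)/\beta},\qquad\tau=\frac{\log M}{a\log\{1+(b\log M)/d\}}.$$
Substitution gives $\Phi(\tau)\asymp\log M$ and $\tau\sqrt\theta=\sqrt{\mu/\mu_c}$. Since $\Phi(x)/x$ is increasing, $\tau\asymp\tau_*$. Now apply Theorem 3.3.

*Theorem 3.5(a).* Fix $r\in(\theta,1)$ and $\eta\in(0,1]$ with $r^2(1+\eta)<1$. As $b\to0$ and $\beta\log M\to0$, Lemma 3.1 applies for large $M$, with $\kappa$ bounded away from 1. It gives $M\mathcal R\ge M^{1-\gamma(\theta/r)/2-o(1)}$. Let $r\uparrow1$.

*Theorem 3.5(c).* We have $\tau_*\log(1+\beta\tau_*)\le\log M$, so $\beta\log M\to\infty$ forces $\tau_*=o(\log M)$. Then (6) gives $\mathcal R\ge M^{-o(1)}$. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Lemma 4.1

For $u=(z,\psi)$ and $u'=(z',\psi')$, let $W(u,u')=N\psi\psi'B_{zz'}/\sqrt d$. We identify kernels with integral operators on $L^2$ of the law of $u_1$. Diagonalizing $\mathbf Q$ gives the pointwise identity
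$$W(u,u')=\sum_{k=1}^Kx_k\phi_k(u)\phi_k(u'),\qquad x_k=\mu_k/\sqrt d\in[\theta,a^2],$$
with orthonormal $\phi_k$. We have $W(u,u)\le N\beta$, and $\bar W=W/\sqrt d$ has operator norm at most 1.

*Step 1: an orthogonal expansion.* Write $NA_{ij}/\sqrt d=W(u_i,u_j)+\xi_{ij}$. Given the $u_i$, the $\xi_{ij}$ are independent and centered, with variances at most $N\bar W(u_i,u_j)$. For a set of edges $H$, let $W_H$, $\bar W_H$ and $\xi_H$ denote the products over $H$.

Give each oriented cycle $O$ of length $\ell$ in the complete graph the weight $v(O)=\ell c_\ell/(N)_\ell$. Then
$$\hat K_f=\sum_H\xi_HY_H,\qquad Y_H=\sum_{O\supseteq H}v(O)W_{O\setminus H}.$$
Conditional orthogonality gives $\mathbb E\hat K_f^2\le\sum_HN^{|H|}\mathbb E[\bar W_HY_H^2]$.

Fix $H$ and condition on the $u_i$ with $i\in V(H)$. Apply the Hoeffding decomposition to $Y_H$ in the remaining variables. The projection indexed by a set $I$ annihilates every term whose cycle misses a vertex of $I$. Applied to the other terms, it has norm at most that of their conditional expectation given $(u_i)_{i\in I}$.

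Let $F$ be the graph with edge set $H$ and vertex set $V(H)\cup I$, and define
$$Z_F=\sum_{O\supseteq F}v(O)\,\mathbb E\big[W_{O\setminus H}\mid u_i,\ i\in V(F)\big].$$
The empty graph contributes $(\mathbb E\hat K_f)^2$. Therefore
$$\operatorname{Var}\hat K_f\le\sum_{F\ne\emptyset}N^{|H|}\,\mathbb E[\bar W_HZ_F^2].\tag{7}$$
A contributing $F$ has $s\le L$ vertices. It is either a cycle or a disjoint union of $j\ge1$ paths, where a path may be a single vertex. Since $L^2\le N$, we have $(N)_s\ge N^s/2$.

*Step 2: cycles.* There are $(N)_\ell/(2\ell)$ cycles of length $\ell$, each with $Z_F=2\ell c_\ell/(N)_\ell$. Their total contribution is at most
$$4\sum_\ell\ell c_\ell^2\operatorname{tr}\bar W^\ell\le4K\sum_\ell\ell^2c_\ell^2\le4K\|f\|_0^2$$
by Parseval's identity. This is the term $j=0$.

*Step 3: a contour formula for paths.* Let $F$ consist of $j$ paths with $t$ edges in total, so that $s=t+j$. An oriented cycle containing $F$ induces an *arrangement*, meaning a cyclic order of the paths and a direction for each nontrivial path. There are at most $2^j(j-1)!\le(2j)^j$ arrangements.

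Fix an arrangement. Let its $i$th path have $t_i$ edges, and let $y_i$ and $y_i'$ be the latent variables at its first and last vertices, with $y_{j+1}=y_1$. The cycle is completed by connecting paths of lengths $\ell_1,\dots,\ell_j\ge1$. With $\ell=t+\sum_i\ell_i$, their interior vertices can be chosen in $(N)_\ell/(N)_s$ ways. No degenerate cycles arise, because $c_1=c_2=0$. Thus $(N)_sZ_F$ is the sum, over arrangements, of
$$Z=\sum_{\ell_1,\dots,\ell_j\ge1}\ell c_\ell\prod_{i=1}^jW^{\ell_i}(y_i',y_{i+1}),$$
where $W^{\ell_i}$ is an operator power.

Define
$$R_w(u,u')=\sum_k\frac{x_k}{w^2-x_k}\phi_k(u)\phi_k(u').$$
For large $|w|$, this equals $\sum_{\ell\ge1}w^{-2\ell}W^\ell(u,u')$. Extracting a Laurent coefficient gives
$$Z=\frac1{2\pi \mathrm i}\oint w^2f'(w^2)\,w^{-2t-1}\prod_{i=1}^jR_w(y_i',y_{i+1})\,dw.$$
All poles lie in $\Omega_0$, so we may integrate over the boundary $\Gamma$ of $\Omega_h$.

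On $\Gamma$ we have $|w|\ge1+h$, and $|w-y|\ge h$ for all $y\in\Omega_0$. The contour is contained in five circles and two lines, so its length inside any disc of radius $\varrho$ is at most $C\varrho$. Hence
$$\oint_\Gamma|w-y|^{-2}|dw|\le C/h\qquad(y\in\Omega_0).\tag{8}$$
By Cauchy–Schwarz and (8) with $y=0$,
$$Z^2\le\frac Ch\|f\|_h^2(1+h)^{-4t}\oint_\Gamma\prod_{i=1}^j|R_w(y_i',y_{i+1})|^2\,|dw|.\tag{9}$$

*Step 4: averaging over the latent variables.* Let $V_w$ be the operator with kernel $|R_w|^2$. Put $g_k=x_k/|w^2-x_k|^2$. On $\Gamma$,
$$g_k\le\tfrac12\big(|w-\sqrt{x_k}|^{-2}+|w+\sqrt{x_k}|^{-2}\big)\le h^{-2}.$$
Schur's test bounds the operator norm:
$$\|V_w\|\le\sup_u\sum_kx_kg_k\phi_k(u)^2\le N\beta/h^2.$$
Expanding $V_w$ in the rank-one kernels $(\phi_k\phi_l)\otimes(\phi_k\phi_l)$ bounds its trace norm:
$$\|V_w\|_1\le\mathbb E\Big(\sum_k\sqrt{x_kg_k}\,\phi_k(u)^2\Big)^2\le\mathbb E\Big[W(u,u)\sum_kg_k\phi_k(u)^2\Big]\le N\beta\sum_kg_k.$$
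Consequently,
$$\mathbb E\Big[\bar W_H\prod_i|R_w(y_i',y_{i+1})|^2\Big]=\operatorname{tr}\big(\bar W^{t_1}V_w\cdots\bar W^{t_j}V_w\big)\le\Big(\frac{N\beta}{h^2}\Big)^{j-1}N\beta\sum_kg_k.$$
By (8), $\oint_\Gamma g_k|dw|\le C/h$. So (9) gives
$$\mathbb E[\bar W_HZ^2]\le CK\|f\|_h^2(1+h)^{-4t}(N\beta/h^2)^j.$$

*Step 5: summation.* Apply Cauchy–Schwarz to the sum over arrangements, at the cost of a factor $(2j)^j$. For given $t_1,\dots,t_j$, there are at most $(N)_s$ pairs of a graph and an arrangement. Also $N^{t+j}/(N)_s\le2$. So the graphs with $j$ paths contribute to (7) at most
$$CK\|f\|_h^2\Big(\frac{2j\beta}{h^2}\Big)^j\Big\{\sum_{t\ge0}(1+h)^{-4t}\Big\}^j.$$
The last sum is at most $(1+h)/h$, and $h$ may be chosen separately for each $j$. ∎

### C.2. Bounds on the Filter Norm

Let $g(w)=w\{1-f(w^2)\}$, so that $2w^2f'(w^2)=g(w)/w-g'(w)$. Suppose that $\deg g\le n$ and $|g|\le G$ on $[-2a,2a]$. The maximum defining $\|f\|_h$ is attained on the boundary of $\Omega_h$, where $|w|\ge1$. Cauchy's estimate with radius 1, together with (4), gives
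$$\|f\|_h\le G\{1+3(h+2)/a\}^n.\tag{10}$$
If also $|g|\le G$ on the disc $|w|\le1+2h$, then Cauchy's estimate with radius $h$ gives
$$\|f\|_h\le(1+1/h)\,G\,(1+6h/a)^n.\tag{11}$$
With $h_j=1+\sqrt{8\beta j}$, the $j$th term of Lemma 4.1 is at most $2^{-j}\|f\|_{h_j}^2$. Every filter below has $L=O(a\log M)$. As $N\ge Md$, the condition $L^2\le N$ holds for large $M$.

**Lemma C.1.** Suppose that $M\to\infty$, $\beta\log M\to0$, $\deg g=O(a\log M)$, and $|g|\le M^{O(1)}$ on $[-2a,2a]$. Then, for each fixed $h\in(0,1]$,
$$\operatorname{Var}\hat K_f\le CM\|f\|_h^2+o(1).$$

*Proof.* Put $j_0=h^3/(8\beta)$, so that $j_0/\log M\to\infty$. For $j\le j_0$, the $j$th term of Lemma 4.1 is at most $2^{-j}\|f\|_h^2$. For $j>j_0$ we have $h_j\le2j/j_0$. By (10), the term is then at most $2^{-j}M^{O(j/j_0)}\le(2/3)^j$ for large $M$. These terms sum to $o(1/M)$. ∎

### C.3. Proof of Theorem 4.2(a)

If $J=0$, the estimator is 0 and the bound is trivial. Otherwise put $\tau=J/\sqrt\theta$. The polynomial $f$ has a zero of order at least three at 0, so it is a filter. Its degree is at most $12a\tau$, and $\deg g\le25a\tau$.

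For $|y|\le1$ we have $|1-(1-y)^3|\le7|y|$. By (2) and (3), the bias is at most $7M2^{-J}$, and $|g|\le2$ on $[-2a,2a]$. Lemma 4.1 and (10), with $h=h_j$, give
$$\operatorname{Var}\hat K_f\le CMe^{450\tau}\sum_{0\le j\le12a\tau}2^{-j}\big(1+9\sqrt{\beta j}/a\big)^{50a\tau}.$$

If $\beta\tau\le a$, each summand is at most $2^{-j}e^{450\tau\sqrt{\beta j}}\le2^{-j/2}e^{C\beta\tau^2}$, and $\beta\tau\le2a\log(1+\beta\tau/a)$. If $\beta\tau>a$, then
$$1+9\sqrt{\beta j}/a\le1+32\beta\tau/a\le(1+\beta\tau/a)^{32}.$$
In both cases $\operatorname{Var}\hat K_f\le CMe^{C_0\Phi(\tau)}$ for an absolute constant $C_0\ge1$.

Take $c_0=1/(2C_0)$. Then $\tau\le c_0\tau_*$, so $\Phi(\tau)\le c_0\log M$ and the variance is at most $CM^{3/2}$. The error is at most $CM(2^{-c_0\mathcal I}+M^{-1/4})$. Since $\mathcal I\le\log M$, the claim follows. ∎

### C.4. Proof of Theorem 4.2(b) and (c)

Constants here may depend on $\theta$ and $\varepsilon$, but not on $d$. We first reduce the long interval $[-2a,2a]$ to a fixed one.

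Fix $\rho>1$. As $T\to\infty$, $S_T\to1$ on compact sets, uniformly in $a$. Take $T\ge\max\{\rho^2,\sqrt\theta\}$ so large that $|S_T-1|\le\min\{0.01,1-1/\rho\}$ on the disc $|w|\le\max\{\rho,\sqrt\theta\}$. The odd polynomial $\varphi(w)=wS_T(w)$ is increasing on $[0,T]$. It therefore maps

- the disc $|w|\le\rho$ into the disc $|w|\le\rho^2$;
- the interval $[\sqrt\theta,T]$ into $[\sqrt\theta/\rho,T]$;
- the interval $[-2a,2a]$ into $[-T,T]$.

Let $X=\{|w|\le\rho^2\}\cup[-T,T]$. Polynomials obtained from Theorem A.2 on $X$ below can be taken real and even, by symmetrizing.

*Part (b).* Write $\gamma=\gamma(\theta)$. Choose $\rho$ so that $\theta'=\theta/\rho^8$ satisfies $\gamma(\theta')>\gamma-\varepsilon$. Choose $G>1$ with $G^{\gamma(\theta')}/4-1/2\ge\rho G^{\gamma-\varepsilon}$, and then take $T\ge G$ as above.

On $|w|\le\rho^2$, let
$$F(w)=\cosh\{\tfrac2\pi(\log G)\,\alpha_{\theta'}(w^2/\rho^6)\},$$
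and extend $F$ to the rest of $X$ by the constant $F(\rho^2)$. Let $p$ be a polynomial within $1/2$ of $F/2$ on $X$. By Lemma A.3(ii), $|p|\le G$ on $X$, $|p|\le1$ on $[\sqrt\theta/\rho,T]$, and $p(0)\ge\rho G^{\gamma-\varepsilon}$. In particular, $|yp(y)|\le T$ on $[-T,T]$.

The even polynomial $q(w)=p(\varphi(w))S_T(w)/p(0)$ has degree $O(a)$, satisfies $q(0)=1$, and obeys
$$|q(w)|\le G^{1-\gamma+\varepsilon}\quad\text{for complex }|w|\le\rho,$$
$$|q(w)|\le G^{-\gamma+\varepsilon}\min\{1,T/|w|\}\quad\text{for real }\sqrt\theta\le|w|\le2a.$$

Let $J=\lceil\log M/(2\log G)\rceil$, and let $\pi_J(z)$ be the quadratic Taylor polynomial of $q(\sqrt z)^{-J}$ at 0. Its coefficients are $O(J^2)$, because Cauchy's estimates bound the Taylor coefficients of $q$. Define $f$ by
$$1-f(w^2)=q(w)^J\pi_J(w^2).$$
This is a filter of degree $O(a\log M)$.

For $J\ge5$, the factor $\min\{1,T/|w|\}^J$ absorbs the growth of $w\pi_J(w^2)$. Hence
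$$(1+|w|)\,|1-f(w^2)|\le CJ^2M^{(-\gamma+\varepsilon)/2}\quad\text{for real }\sqrt\theta\le|w|\le2a.$$
So the bias is $O(M^{1-\gamma/2+\varepsilon})$. Moreover, $|g|\le CJ^2M^{(1-\gamma+\varepsilon)/2}$ both on $|w|\le\rho$ and on $[-2a,2a]$. For a sufficiently small fixed $h$, (11) gives $\|f\|_h=O(M^{(1-\gamma)/2+\varepsilon})$. By Lemma C.1, the standard deviation is also $O(M^{1-\gamma/2+\varepsilon})$.

*Part (c).* Choose $\rho$ with $\rho^3<\sqrt\theta$, and take $T\ge200\sqrt\theta$ as above. Let $F$ equal 1 on $|w|\le\rho^2$, equal 0 for real $\sqrt\theta/\rho\le|w|\le T$, and be linear on the two intervals in between. Let $p$ be a polynomial within $0.01$ of $F$ on $X$, with $p(0)=1$. Put $q(w)=p(\varphi(w))S_T(w)$.

Then $q(0)=1$, $|q-1|\le0.03$ on $|w|\le\rho$, and $|q|\le0.01$ for real $\sqrt\theta\le|w|\le2a$. On $[-2a,2a]$ we have $|q|\le2$ and $|wq|\le2T$. As $q$ has degree $O(a)$, (4) and Cauchy's estimate show that $q'$ and $wq'$ are $O(1)$ on $\Omega_1$. So there is a fixed $h>0$ such that $|q(1-q)|\le1/16$ on $\Omega_h$.

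Let $J=\lceil\log M\rceil$, and define
$$1-f(w^2)=(2J+1)\binom{2J}J\int_0^{q(w)}\{y(1-y)\}^J\,dy.$$
The right side equals 1 when $q(w)=1$, so $f$ vanishes to order at least $J+1$ at 0. It is therefore a filter of degree $O(a\log M)$, and $|g|\le M^{O(1)}$ on $[-2a,2a]$.

Since $\binom{2J}J\le4^J$, both $\max_{[\theta,\sqrt d]}|1-f|$ and $\|f\|_h$ are $O(J4^{-J})=o(1/M)$. By (2) and Lemma C.1, the bias and the variance tend to zero. ∎
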